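# The Cumulant Test of Distance Correlation: How Far $k$ Cumulants Determine a P-Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting null distribution of distance correlation is a weighted sum of chi-square variables, and fast tests replace it by a simpler law with the same first few cumulants. Such approximations usually carry no guarantee, and the conservative ones lose accuracy at small levels. We determine what $k$ cumulants can say about the p-value, for every $k$. First, we prove a nonlinear Chebyshev–Markov theorem: among all gamma convolutions with given cumulants and bounded scales, every tail probability is maximized and minimized on two explicit one-parameter families. This gives a test that is asymptotically valid at every level. Second, these bounds determine a p-value $p$ to relative error $\exp\{-ck^2/(k+\log(1/p))\}$, uniformly over the number and size of the weights, and no method based on $k$ cumulants can improve this rate beyond the constant $c$. Thus $k$ cumulants determine the p-value precisely when $\log(1/p)=o(k^2)$. For univariate data, all inputs of the test can be computed in $O(n\log n+nk+k^2)$ operations.

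## 1 Introduction

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, and consider testing
$$H_0:F_{XY}=F_XF_Y\qquad\text{against}\qquad H_A:F_{XY}\ne F_XF_Y.$$
Distance correlation [22] and the Hilbert–Schmidt independence criterion [8] are standard statistics for this problem. Under $H_0$, $n$ times the bias-corrected distance correlation [21] converges in distribution to
$$Q=\sum_i w_i(Z_i^2-1),\qquad w_1\ge w_2\ge\cdots\ge0,\qquad \sum_i w_i^2=1,\tag{1}$$
where the $Z_i$ are independent standard normal variables. The weights depend on the metrics and the marginal distributions.

Laws of this kind have long been approximated by matching two moments [18], three [16], four [15], or more [14]. The known error bounds, such as [1, 3], are additive and concern a few moments. The approximations can fail badly in the tail: in the simulations of Edelmann [5], the gamma approximation inflates the type 1 error by a factor of up to 72.

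Conservative bounds are available from the mean [20], from two moments [2], from two matrix norms [9], and from the leading eigenvalues [5], each in a restricted tail region. Shen, Panda and Vogelstein [19] observed that the first two cumulants of (1) are fixed, and that its far tail lies between those of $N(0,2)$ and $\chi_1^2-1$. Their chi-square test uses the upper law. Its tail decays at the wrong exponential rate unless $w_1=1$.

This leaves two questions. What are the best guaranteed bounds given $k$ cumulants? How many cumulants are needed before nothing is lost? We answer both. The bounds come from classical quadrature rules, and for $k=2$ they reduce in the tail to the two laws of [19]. The number of cumulants that is necessary and sufficient to obtain every p-value above $\alpha$ to relative error $\varepsilon$ is
$$k\asymp\log(1/\varepsilon)+\sqrt{\log(1/\varepsilon)\log(1/\alpha)}.\tag{2}$$
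No condition on the weights is needed. By contrast, among arbitrary distributions, $k$ normal moments leave an uncertainty of order $k^{-1/2}$ in the distribution function (see [13]).

Several ingredients have earlier sources. Differentiating a tail probability with respect to a weight is the device of Székely and Bakirov [20]. We combine it with Kwaśnicki's theorem on bell-shaped densities [12]. Padé approximation of a gamma convolution, which amounts to Gaussian quadrature, appears in [6], with convergence results for a fixed law. For sums of Bernoulli variables, matching moments is known to give exponentially small additive error [4]. To our knowledge, the extremal theorem for general $k$ and the law (2) are new. Background and all proofs are in the Appendix.

## 2 Method

### 2.1 The Cumulant Test

Let $\mathbf D^X,\mathbf D^Y$ be the sample distance matrices for distances of negative type, and let $\mathbf H$ be the centering matrix. Then $\mathbf A=-\mathbf H\mathbf D^X\mathbf H/n$ and $\mathbf B=-\mathbf H\mathbf D^Y\mathbf H/n$ are positive semidefinite. If either vanishes, we report the p-value $1$. Otherwise, with $\mathrm{Dcov}_n$ the bias-corrected distance covariance, put
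$$x=\frac{n\,\mathrm{Dcov}_n}{(\operatorname{tr}\mathbf A^2\operatorname{tr}\mathbf B^2)^{1/2}},\qquad s_j=\frac{\operatorname{tr}\mathbf A^j\operatorname{tr}\mathbf B^j}{(\operatorname{tr}\mathbf A^2\operatorname{tr}\mathbf B^2)^{j/2}}.\tag{3}$$
Here $s_j=\sum_iw_i^j$, where the $w_i$ are the normalized products of the eigenvalues of $\mathbf A$ and $\mathbf B$. The *spectral p-value* is $P(Q>x)$ for these weights. It is asymptotically exact [5] and is our benchmark.

For a probability measure $\mu=\sum_la_l\delta_{t_l}$, let
$$Q_\mu=\sum_l t_l(\chi^2_{d_l}-d_l),\qquad d_l=a_l/t_l^2.$$
The terms are independent, the degrees of freedom may be fractional, and an atom at zero contributes $N(0,2a_l)$.

> **Algorithm 1. The cumulant test of order $k\ge2$.**
>
> 1. Compute $x$ and $s_2,\ldots,s_k$.
> 2. Let $b$ be the largest $t$ for which the matrix $(s_{i+j}-t^{i+j})_{1\le i,j\le\lfloor k/2\rfloor}$ is positive semidefinite.
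> 3. Regard $s_2,\ldots,s_k$ as the moments of orders $0,\ldots,k-2$ of a measure on $[0,b]$. For each feasible value $h$ of the next moment, let $\mu_h$ and $\mu_h'$ be the two principal representations of $(s_2,\ldots,s_k,h)$.
> 4. Return the maximum $\overline p_k$ and the minimum $\underline p_k$ of $P(Q_{\mu_h}>x)$ and $P(Q_{\mu'_h}>x)$ over $h$. Reject if $\overline p_k\le\alpha$.

The principal representations are the Gauss and Lobatto rules for even $k$, and the two Radau rules for odd $k$ (Appendix A and [7]). They have at most $k/2+1$ atoms, and $h$ ranges over an interval. Steps 2–4 use only the $k$ numbers from Step 1.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and
$$\Delta_k(p)=\frac{k^2}{k+\log(1/p)}.$$

**Theorem 1.** *For every data set and every $k\ge2$, the spectral p-value lies in $[\underline p_k,\overline p_k]$.*

*(a) Suppose the distances are continuous on separable metric spaces and have finite positive means. Then the cumulant test is asymptotically valid at every level $\alpha\in(0,1)$. It is consistent against every alternative under which $x\to\infty$ in probability.*

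*(b) Let $\beta^k_\alpha$ and $\beta_\alpha$ be the powers of the cumulant and spectral tests. If $\Delta_k(\alpha)\ge C$, then for every $n$ and every $F_{XY}$,*
$$\beta_{\alpha'}\le\beta_\alpha^k\le\beta_\alpha,\qquad \alpha'=(1-e^{-c\Delta_k(\alpha)})\,\alpha .$$

### 2.2 Fast Cumulant Computation

**Theorem 2.** *For univariate data and Euclidean distance, Step 1 of Algorithm 1 takes $O(n\log n+nk+k^2)$ arithmetic operations and comparisons.*

For $k=O(\log n)$ this is the order of cost of the chi-square test. In general, matrix powers give the traces in $O(kn^3)$ operations. Forming $\mathbf A$ and $\mathbf B$ from $\lceil n^{2/3}\rceil$ observations reduces this to $O(kn^2)$ and leaves Theorem 1(a) unchanged.

## 3 Supporting Theory

### 3.1 The Limiting Null Distribution and Its Cumulants

For a compactly supported probability measure $\mu$ on $\mathbb R$, define $Q_\mu$ by
$$Ee^{zQ_\mu/2}=e^{K_\mu(z)/2},\qquad K_\mu(z)=\int\frac{-\log(1-wz)-wz}{w^2}\,\mu(dw),\tag{4}$$
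where the integrand is $z^2/2$ at $w=0$. These laws are centered gamma convolutions, and they include those of Section 2. For $j\ge2$, the $j$th cumulant is $2^{j-1}(j-1)!\int w^{j-2}d\mu$.

Fix any weights as in (1), finite or infinite in number, and put $s_j=\sum_iw_i^j$. Then $Q=Q_\nu$ for
$$\nu=\sum_iw_i^2\delta_{w_i}.$$
Let $m=\lfloor k/2\rfloor-1$. The number $b$ of Algorithm 1 is the largest $t$ such that
$$t^2P(t)^2\le\int P^2d\nu\quad\text{for all real polynomials $P$ of degree at most }m.\tag{5}$$
Every weight satisfies (5), so $w_1\le b\le1$.

Let $\mathcal M_k$ be the set of probability measures on $[0,b]$ with the same moments as $\nu$ up to order $k-2$. It represents every law (1) that shares the first $k$ cumulants of $Q$. Let $\mathcal Q_k\subset\mathcal M_k$ consist of the members of the form $\sum_iv_i^2\delta_{v_i}+a\delta_0$. These represent quadratic forms, possibly with a normal component.

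### 3.2 Distribution Bounds and Upper Tail Dominance

The *index* of a measure on $[0,b]$ counts each interior support point twice and each endpoint in the support once.

**Theorem 3.** *Let $k\ge2$ and $x\in\mathbb R$.*

*(a) The maximum and minimum of $P(Q_\mu>x)$ over $\mathcal M_k$ are attained at measures of index at most $k$. They equal $\overline p_k$ and $\underline p_k$.*

*(b) The maximum and minimum over $\mathcal Q_k$ are attained at forms with at most $k$ distinct positive weights.*

The classical Chebyshev–Markov theory treats linear functionals of $\mu$. The functional here is nonlinear, yet its extremes lie among the same canonical measures. Part (b) describes the smallest p-value that is valid for all quadratic forms with the given cumulants. Part (a) avoids a search over integer multiplicities, and Section 3.3 shows that this relaxation preserves the optimal rate.

In the tail, the optimization over $h$ is unnecessary. Let $\mu^-$ and $\mu^+$ be the lower and upper principal representations of $(s_2,\ldots,s_k)$.

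**Theorem 4.** *If $x\ge 2kb+(k+2)\sqrt{2+4kb^2}$, then every $\mu\in\mathcal M_k$ satisfies*
$$P(Q_{\mu^-}>x)\le P(Q_\mu>x)\le P(Q_{\mu^+}>x).$$

The threshold is crude, but it is bounded in terms of $k$ alone. For $k=2$ the two laws are $N(0,2)$ and $\chi_1^2-1$. For $k=3$ the lower law is Pearson's three-moment approximation, which therefore never overestimates a p-value beyond the threshold.

### 3.3 Accuracy and Its Limits

The first result gives additive accuracy and allows weights of both signs.

**Theorem 5.** *Let $Q=\sum_iw_i(Z_i^2-1)$ with real weights and $\sum_iw_i^2=1$. If $Q_\mu$ has the same first $k$ cumulants as $Q$, then*
$$\sup_x|P(Q_\mu>x)-P(Q>x)|\le Ce^{-ck}.$$

This says nothing about p-values below $e^{-ck}$. For nonnegative weights the approximation stays accurate much further out.

**Theorem 6.** *Let $Q$ be as in (1) and let $p=P(Q>x)$. If $\Delta_k(p)\ge C$, then*
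$$\big|P(Q_\mu>x)-p\big|\le e^{-c\Delta_k(p)}\,p\qquad\text{for every }\mu\in\mathcal M_k.$$
*In particular, $\underline p_k$ and $\overline p_k$ have relative error at most $e^{-c\Delta_k(p)}$.*

**Theorem 7.** *For every $k\ge2$ and $0<\alpha\le1/2$, there are two finite sums $Q,Q'$ of the form (1) with the same first $k$ cumulants, and a point $x$, such that*
$$P(Q>x)\ge\alpha,\qquad P(Q'>x)\ge\big(1+e^{-C\max\{1,\Delta_k(\alpha)\}}\big)P(Q>x).$$
*The two weight vectors also have the same sum.*

Both laws occur as null distributions. Take $Y$ binary and $X$ uniform on a finite set, with a positive definite kernel that has the required eigenvalues on the orthogonal complement of the constants.

**Corollary 8.** *Let $\alpha\le1/2$ and $0<\varepsilon\le c$. Consider functions of $(x,s_2,\ldots,s_k)$ that approximate $P(Q>x)$ to relative error $\varepsilon$, for every law (1) and every $x$ with $P(Q>x)\ge\alpha$. The least $k$ for which such a function exists has the order (2), and $\overline p_k$ attains this order.*

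## 4 An Example

For $k=4$ the dominating law is explicit. Suppose $v=s_4-s_3^2>0$. Then $b$ is the largest root of $b^2\{1+(b-s_3)^2/v\}=1$, and
$$Q_{\mu^+}=b(\chi_1^2-1)+a(\chi_d^2-d),\qquad a=s_3-\frac{v}{b-s_3},\qquad d=\frac{1-b^2}{a^2}.$$

Let $X$ and $Y$ be uniform on intervals. The weights are $1/\{i^2j^2\zeta(4)\}$ for $i,j\ge1$, so $s_r=\zeta(2r)^2/\zeta(4)^r$. This gives $b\approx0.9243$, $a\approx0.184$ and $d\approx4.3$. Each law in the table has a tail of logarithmic order $-x/(2t)$, where $t$ is its largest scale.

| Law | $t$ |
|---|---|
| Pearson's three-moment approximation | 0.8163 |
| True limiting null | 0.9239 |
| Dominating law for $k=4$ | 0.9243 |
| Chi-square test | 1 |

## 5 Discussion

Moment matching can be made conservative at every level and accurate far into the tail, with a number of cumulants that does not depend on the spectrum. Section 3 uses only the form (1). It therefore also applies to K-sample energy tests, the maximum mean discrepancy, and variance component score tests. Since the pairs in Theorem 7 have equal weight sums, the law (2) holds for uncentered statistics as well.

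The guarantees compare the cumulant test with the spectral test. The difference between the spectral law and the finite-sample permutation law is a separate error, which we do not bound. The constants in our proofs are far from optimal, and we report no simulations. In practice the computed interval $[\underline p_k,\overline p_k]$ shows when $k$ is large enough. Passing from moments to quadrature rules is ill-conditioned, so large $k$ requires extended precision.

# APPENDIX

## A Background

**Gamma convolutions.** The law of $Q_\mu$ is nondegenerate and self-decomposable, so it has a unimodal density. If $\mu$ is carried by $[0,1]$, the support of this law contains $[-1,\infty)$. See [17, Theorems 24.10, 27.13 and 53.1]. By (4), the law depends weakly continuously on $\mu$ over a fixed compact interval.

By compactness there is a $c_0>0$ such that $P(-1<Q_\mu<0)\ge c_0$ and $P(1<Q_\mu<2)\ge c_0$ for all $\mu$ on $[0,1]$. Together with unimodality, this gives
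$$P(Q_\mu>1)\ge c_0,\qquad\text{and the density of $Q_\mu$ is at least $c_0$ on }[0,1].\tag{6}$$

**Bell shape** [12, Corollary 1.2]. Suppose an infinitely divisible density has a Lévy density $l$ such that $y\,l(y)$ and $y\,l(-y)$ are completely monotone on $(0,\infty)$. Then, after convolution with any nondegenerate normal density, its $j$th derivative changes sign exactly $j$ times, for every $j$. For $\mu$ on $[0,b]$, the Lévy density of $Q_\mu/2$ is $y^{-1}\int_{w>0}e^{-y/w}(2w^2)^{-1}\mu(dw)$ on $y>0$. So the theorem applies to $Q_\mu/2$, also after adding independent exponential variables.

**Principal representations** [11, Chapters II and III]. Fix the moments of orders $0,\ldots,r$ of a measure on $[0,b]$.

- If they lie on the boundary of the moment cone, the measure is unique and has index at most $r$. We then regard it as both principal representations.
- Otherwise every representing measure has index at least $r+1$, and exactly two have index $r+1$. These are the principal representations. The upper one has an atom at $b$ and the lower one does not.
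- If $G^{(r+1)}>0$ on $[0,b]$, the upper representation is the unique maximizer of $\int G\,d\mu$ among representing measures, and the lower one is the unique minimizer.

**The spectral test** [5, Theorems 2.1 and 3.1]. Under $H_0$ and the assumptions of Theorem 1(a), $n\,\mathrm{Dcov}_n$ converges to a centered weighted sum of chi-square variables. The distribution function obtained from the sample eigenvalues converges uniformly, almost surely, to that of the limit. Hence the spectral p-value is asymptotically uniform.

## B Proofs

### B.1 Proof of Theorem 1

Since $\nu\in\mathcal M_k$, Theorem 3 gives $\underline p_k\le P(Q>x)\le\overline p_k$. This implies validity and $\beta^k_\alpha\le\beta_\alpha$. Chebyshev's inequality gives $\overline p_k\le2/x^2$ for $x>0$, which implies consistency.

Let $\varepsilon=e^{-c\Delta_k(\alpha)/2}\le1/2$, with $c$ from Theorem 6, and let $\alpha'=(1-\varepsilon)\alpha$. Then $\Delta_k(\alpha')\ge\Delta_k(\alpha)/2$. At the point $x'$ with $P(Q>x')=\alpha'$, Theorem 6 gives $\overline p_k\le(1+\varepsilon)\alpha'\le\alpha$. Since $\overline p_k$ is nonincreasing in $x$, the cumulant test rejects whenever the spectral p-value is at most $\alpha'$. ∎

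### B.2 Proof of Theorem 2

The covariance takes $O(n\log n)$ operations [10]. Sort the $x_i$, let $\delta_1,\ldots,\delta_{n-1}$ be the gaps, and put $F_i=i/n$. If $\mathbf 1_i$ is the indicator vector of the first $i$ points, then $\mathbf A=(2/n)\sum_i\delta_i\mathbf H\mathbf 1_i\mathbf 1_i^\top\mathbf H$. So $\mathbf A$ has the same nonzero eigenvalues as the matrix with entries $2\sqrt{\delta_i\delta_l}\,(F_{i\wedge l}-F_iF_l)$.

The principal minors of the Brownian bridge covariance are $F_{i_1}(F_{i_2}-F_{i_1})\cdots(1-F_{i_j})$. The $j$th elementary symmetric function of the eigenvalues is therefore $\sum_ia_j(i)(1-F_i)$, where
$$a_1(i)=2\delta_iF_i,\qquad a_{j+1}(i)=2\delta_i\sum_{l<i}(F_i-F_l)a_j(l).$$
Each step needs two cumulative sums. Newton's identities then give the first $k$ traces in $O(k^2)$ operations. The same applies to $\mathbf B$. ∎

### B.3 Proof of Theorem 3

Fix $\tau>0$ and $\mu$ on $[0,b]$. Put $V=Q_\mu/2+\sqrt\tau Z$, with $Z$ an independent standard normal variable. Let $E_0,E_1,\ldots$ be independent standard exponential variables.

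**Lemma 1.** *Let $f$ be the density of $V+\sum_{i=0}^rt_iE_i$, where $t_i\ge0$. Then $f^{(j)}$ has exactly $j$ real zeros, all simple.*

*Proof.* The function $u(\tau,y)=f^{(j)}(y)$ is analytic and solves $u_\tau=u_{yy}/2$. By bell shape, it has exactly $j$ sign changes for each $\tau>0$. Suppose it has a zero of order $d\ge2$ at $y_0$. Taylor's formula shows that, as $h\downarrow0$, $h^{-d}u(\tau-h^2,y_0+hy)$ converges to a nonzero multiple of the Hermite polynomial $He_d(y)$. For small $h$, the function $u(\tau-h^2,\cdot)$ thus has at least $d$ sign changes near $y_0$. The other sign changes, at least $j-1$ in number, persist. The total exceeds $j$, a contradiction. ∎

Let $M(z)=Ee^{zV}$ and $T_\tau(\mu)=P(V>x/2)$. Define the smooth real functions
$$g(w)=\frac1{2\pi i}\int_{i\mathbb R}\frac{z}{1-wz}M(z)e^{-zx/2}\,dz,\qquad G(w)=\int_0^1r\,g(rw)\,dr .$$
They satisfy $(w^2G)'=wg$. The integrand in (4) equals $\int_0^1rz^2(1-rwz)^{-1}dr$. We may differentiate the inversion formula for $T_\tau$ under the integral, because $M$ has a Gaussian factor. This gives
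$$\frac{d}{d\epsilon}T_\tau\big(\mu+\epsilon(\mu'-\mu)\big)\Big|_{\epsilon=0+}=\frac12\int G\,d(\mu'-\mu).\tag{7}$$
The divided difference of $w\mapsto z/(1-wz)$ at $t_0,\ldots,t_j$ is $z^{j+1}/\prod_i(1-t_iz)$. Hence, with repeated nodes allowed,
$$g[t_0,\ldots,t_j]=(-1)^{j+1}f^{(j+1)}(x/2),\qquad f\text{ the density of }V+\sum_{i=0}^jt_iE_i.\tag{8}$$

**Lemma 2.** *If $P$ is a polynomial of degree at most $k-2$, then each of $g-P$ and $G-P$ has at most $k$ zeros in $[0,b]$, counted with multiplicity.*

*Proof.* Suppose $g-P$ vanishes at $t_0,\ldots,t_k$. Then $g[t_0,\ldots,t_k]=g[t_0,\ldots,t_{k-1}]=0$. Let $f$ be the density in (8) for all $k+1$ nodes. Removing the last exponential variable changes $f$ to $f+t_kf'$. So $f^{(k+1)}$ and $f^{(k)}+t_kf^{(k+1)}$ both vanish at $x/2$. Then $f^{(k)}$ has a double zero, contrary to Lemma 1.

If $G-P$ has $k+1$ zeros, then $w^2(G-P)$ has $k+3$. By Rolle's theorem its derivative $w(g-2P-wP')$ has $k+2$. So $g-2P-wP'$ has $k+1$ zeros, which was just excluded. ∎

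We treat maxima; minima are handled in the same way.

*Part (a).* We may assume that the moments are interior to the moment cone. Let $\mu$ maximize $T_\tau$ on the compact convex set $\mathcal M_k$, and form $G$ from this $\mu$. By (7), $\mu$ also maximizes $\int G\,d\mu'$ over $\mu'\in\mathcal M_k$.

The value of this linear problem is a concave, positively homogeneous function of the moments. A supergradient at the given moments is a polynomial $P$ of degree at most $k-2$, with $P\ge G$ on $[0,b]$ and $\int(P-G)\,d\mu=0$. Every support point of $\mu$ is a zero of $P-G$, and every interior one is a multiple zero. By Lemma 2, $\mu$ has index at most $k$.

Now let $\tau\downarrow0$ along a sequence for which the maximizers converge. The limit has index at most $k$. It maximizes $P(Q_\mu>x)$, since all the laws involved are continuous. Finally, a measure of index at most $k$ is a principal representation of its own moments of orders $0,\ldots,k-1$. It is therefore one of the measures in Algorithm 1.

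*Part (b).* The sequences $v_1\ge v_2\ge\cdots\ge0$ with $\sum v_i^2\le1$ form a compact set under coordinatewise convergence. Since $v_i\le i^{-1/2}$, the map $v\mapsto\sum v_i^2\delta_{v_i}+(1-\sum v_i^2)\delta_0$ is continuous. So $\mathcal Q_k$ is compact. The restriction $v_1\le b$ follows from the moment conditions by (5).

Suppose a maximizer of $T_\tau$ has $k+1$ distinct positive weights. Vary one copy of each, keeping their power sums of orders $2,\ldots,k$ fixed. The constraints have a Vandermonde Jacobian of full rank, and $\partial T_\tau/\partial v_i=v_ig(v_i)/2$. By Lagrange's rule, $g$ agrees with a polynomial of degree at most $k-2$ at these $k+1$ points. This contradicts Lemma 2. The bound on the number of distinct positive weights survives the limit $\tau\downarrow0$. ∎

### B.4 Proof of Theorem 4

Let $f$ be a density as in Lemma 1, shifted to have mean zero, and let $\sigma^2$ be its variance. Let $y_1,\ldots,y_k$ be the zeros of $f^{(k)}$, with elementary symmetric functions $e_1,e_2$. The function
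$$\rho(y)=\frac{(-1)^k}{k!}f^{(k)}(y)\prod_i(y-y_i)$$
has constant sign. Integration by parts gives
$$\int\rho=1,\qquad\int y\rho=-e_1,\qquad\int y^2\rho=\binom{k+2}2\sigma^2+e_2 .$$
So $\rho$ is a probability density, and $(-1)^kf^{(k)}>0$ beyond the last zero. The variance of $\rho$ is nonnegative and $e_1^2-e_2\ge\frac12\sum y_i^2$. It follows that $\sum y_i^2\le(k+1)(k+2)\sigma^2$.

Apply this in (8) with $k$ nodes equal to $w\in[0,b]$. Before the shift, the mean is $kw$ and the variance is $1/2+\tau+kw^2$. For small $\tau$, the hypothesis puts $x/2$ beyond the last zero, for every $\mu\in\mathcal M_k$. Hence $g^{(k-1)}>0$, and so $G^{(k-1)}>0$, on $[0,b]$.

A maximizer of $T_\tau$ maximizes its own linearization (7), so it equals $\mu^+$. Likewise a minimizer equals $\mu^-$. Let $\tau\downarrow0$. ∎

### B.5 Proof of Theorem 5

In this subsection the weights may have either sign. Put
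$$D=K_\mu-K_\nu,\qquad S(t)=\sum_i\min(1,t^2w_i^2),\qquad \Lambda(z)=\inf_P\frac{|z|^2\int P^2d\nu}{|P(1/z)|^2},$$
where the infimum is over real polynomials of degree at most $m$ with $P(1/z)\ne0$.

**Lemma 3.** *If $|1-wz|\ge\delta$ on the supports of $\mu$ and $\nu$, then $|D'(z)|\le2\Lambda(z)/(\delta|z|)$.*

*Proof.* We have $K_\mu'(z)=z\int(1-wz)^{-1}d\mu$, and the moments of $\mu$ and $\nu$ agree up to order $2m$. The function $\{1-P(w)^2/P(1/z)^2\}/(1-wz)$ is a polynomial in $w$ of degree less than $2m$. Therefore
$$D'(z)=\frac z{P(1/z)^2}\int\frac{P(w)^2}{1-wz}\,d(\mu-\nu).$$
Now use $\int P^2d\mu=\int P^2d\nu$. ∎

**Lemma 4.** *If $\arg z\in[\pi/6,\pi/2]$ and $S(|z|)\le m/128$, then $\Lambda(z)\le2^{-m}S(|z|)$.*

*Proof.* The number $J$ of weights with $|zw_i|>1/8$ is at most $m/2$. Take $P(w)=w^{m-J}\prod(1-w/w_i)$, with the product over these weights. At any other weight $w$ we have $|1-w/w_i|\le2$. Also $|1-1/(zw_i)|\ge1/2$. Hence $|P(w)/P(1/z)|\le8^{-(m-J)}4^J\le2^{-m/2}$. Square, multiply by $|zw|^2$, and sum over the other weights. ∎

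We may assume that $m$ is large. Put $\psi_\mu(t)=-\operatorname{Re}K_\mu(it)$. Then $t\psi_\mu'(t)=\int t^2(1+t^2w^2)^{-1}d\mu$ is increasing in $t$. Moreover $\psi_\nu(t)=\frac12\sum\log(1+t^2w_i^2)$, so
$$\psi_\nu(t)\ge\max\{S(t)/3,\ \log t\},\qquad\psi_\nu(1)\le1/2\le\psi_\nu'(1).$$

Define $t_*$ by $\psi_\nu(t_*)=m/384$, so that $1\le t_*\le e^m$. For $t\le t_*$, Lemmas 3 and 4 give
$$|D'(it)|\le2^{1-m}\min(t,m/t),\qquad |D(it)|\le C2^{-m}\min(t^2,m^2).$$
In particular $\psi_\mu'(1)\ge1/4$. For $t\ge t_*$, both $\psi_\mu(t)$ and $\psi_\nu(t)$ are therefore at least $m/384-1+\frac14\log(t/t_*)$. By Fourier inversion, the distribution functions differ by at most
$$\frac1\pi\int_0^\infty\big|e^{K_\mu(it)/2}-e^{K_\nu(it)/2}\big|\frac{dt}t\le Cm^32^{-m}+Ce^{-m/768}.\qquad∎$$

### B.6 Proof of Theorem 6

If $\nu$ has at most $m$ atoms, integrating the square of a polynomial that vanishes on them shows that $\mathcal M_k=\{\nu\}$. So assume that $\nu$ has more than $m$ atoms. For $0<\theta<1/w_1$, put
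$$u_i=\theta w_i,\qquad L=\theta K_\nu'(\theta)=\sum_i\frac{u_i^2}{1-u_i},\qquad N=2m+2+L,\qquad R=\frac{m^2}N.$$
We will use
$$\frac1{1-u}\le2+\frac{u^2}{1-u},\qquad0\le u<1.\tag{9}$$
The next lemma is the source of the exponent in the theorem.

**Lemma 5.** $\Lambda(\theta)\le4R^{-1}e^{-R/4}$.

*Proof.* Let $\varphi_0,\ldots,\varphi_m$ be the orthonormal polynomials of $\lambda=\sum_iu_i^2\delta_{u_i}$, with $\varphi_j(1)>0$. By Cauchy–Schwarz, $\Lambda(\theta)=1/\sum_j\varphi_j(1)^2$. Put
$$\gamma_j=\int\frac{\varphi_j^2}{1-u}\,d\lambda\ge1,\qquad e_j=\frac{\gamma_j}{\varphi_j(1)^2},$$
so that $e_0=L$. Bessel's inequality gives $\lambda(\{u\})\sum_j\varphi_j(u)^2\le1$ at each atom. With (9), this yields $\sum_j\gamma_j\le N$.

For $i\le j$, orthogonality gives $\int\varphi_i\varphi_j(1-u)^{-1}d\lambda=\varphi_i(1)\int\varphi_j(1-u)^{-1}d\lambda$. Consequently
$$\frac{\varphi_j(1)\gamma_{j+1}}{\varphi_{j+1}(1)}=\int\frac{\varphi_j\varphi_{j+1}}{1-u}\,d\lambda=\int\varphi_j\varphi_{j+1}\frac u{1-u}\,d\lambda\le\sqrt{(\gamma_j-1)(\gamma_{j+1}-1)}.$$
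Squaring, we obtain
$$e_{j+1}\le(1-1/\gamma_j)e_j=e_j-\varphi_j(1)^{-2}.$$

Let $r=\lceil m/2\rceil$. The first form gives $e_r\le L\exp(-\sum_{j<r}1/\gamma_j)\le Le^{-r^2/N}$. The second form, together with $e_m\ge\varphi_m(1)^{-2}$, gives $\sum_{j=r}^m\varphi_j(1)^{-2}\le e_r$. By Cauchy–Schwarz,
$$\Lambda(\theta)\le\frac{e_r}{(m-r+1)^2}\le\frac{4L}{m^2}e^{-R/4}.\qquad∎$$

**Lemma 6.** *For $0<y\le\theta$ we have $\Lambda(y)\le(y/\theta)^2\Lambda(\theta)$. If $R\ge1$ and $0\le\eta\le1$, then at both $z=\theta/(1+\eta)$ and $z=\theta(1+\eta e^{i\pi/3})$,*
$$\Lambda(z)\le Ce^{-c(R+m\sqrt\eta)}.$$

*Proof.* With $\xi=\theta/z$, we have $\Lambda(z)=\inf_P\int P^2d\lambda/|\xi P(\xi)|^2$. We use two choices of $P$.

First take $P=\sum_j\varphi_j(1)\varphi_j$, the minimizer at $\xi=1$. It is the orthogonal polynomial of degree $m$ for $(1-u)\lambda$. Its zeros $t_1>\cdots>t_m$ are real, with an atom above $t_1$ and an atom between any two consecutive zeros. Hence $t_i\le u_i$, and (9) gives $\sum_i(1-t_i)^{-1}\le N$. Since $|P|$ increases on $[1,\infty)$, the first assertion follows.

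At the complex point, $|\xi|^{-2}\le3$, $|1-\xi|\le\eta$ and $\arg(1-\xi)\in[\pi/6,\pi/3]$. Any $v$ with such an argument satisfies $|1-v|\ge\max(1/2,1-|v|)\ge e^{-2|v|}$. Apply this to $v=(1-\xi)/(1-t_i)$ for each $i$. At both points we obtain
$$\Lambda(z)\le3e^{4\eta N}\Lambda(\theta).$$
If $m\sqrt\eta\le R/6$, then $\eta N\le R/36$, and Lemma 5 gives the claim.

If $m\sqrt\eta>R/6$, take the Chebyshev polynomial familiar from the analysis of conjugate gradients,
$$P(\cos^2\vartheta)=\frac{\sin(2m+1)\vartheta}{\sin\vartheta}.$$
It satisfies $(1-u)P(u)^2\le1$ on $[0,1]$, so $\int P^2d\lambda\le L$. Write $\xi=\cos^2\vartheta$ with $\vartheta$ complex. At both points,
$$\cosh(2\operatorname{Im}\vartheta)=|\xi|+|1-\xi|\ge\sqrt{1+\eta/3},$$
so $|\operatorname{Im}\vartheta|\ge c\sqrt\eta$. Therefore
$$\Lambda(z)\le\frac{3L\eta}{\sinh^2(cm\sqrt\eta)}\le\frac{CL}{m^2}e^{-cm\sqrt\eta}.$$
Since $L\le m^2$ and $m\sqrt\eta>R/6$, the claim follows. ∎

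For $x\le1$, Theorem 6 follows from Theorem 5 and (6), because $\Delta_k(p)\le k$. Let $x>1$, and choose $\theta$ with $K_\nu'(\theta)=x$. Put
$$v_i=\frac{w_i}{1-\theta w_i},\qquad\sigma^2=\sum_iv_i^2,\qquad I=\frac{\theta x-K_\nu(\theta)}2 .$$

**Step 1: the size of $p$.** We have $x=\theta\sum w_iv_i\le\theta\sigma$, and (9) gives $(\theta\sigma)^2\le L(2+L)$. Hence $1\le\theta\sigma\le N$.

After tilting by $e^{\theta Q/2}$, the variable $Q$ has the law of $x+\sigma\widetilde Q$, where $\widetilde Q$ is of the form (1) with weights $v_i/\sigma$. So $p=e^{-I}E[e^{-\theta\sigma\widetilde Q/2};\widetilde Q>0]$, and (6) gives
$$\frac{c\,e^{-I}}{\theta\sigma}\le p\le e^{-I}.\tag{10}$$
Also $K_\nu(\theta)=\sum_i\sum_{j\ge2}u_i^j/j\le L/2$. Thus $L\le4I\le4\log(1/p)$, and $c\Delta_k(p)\le R\le m$. We may therefore assume that $R$ exceeds any fixed constant, and it suffices to prove relative error $Ce^{-cR}$.

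**Step 2: the support of $\mu$.** Let $\theta_1=\theta+1/(2\sigma)\le3\theta/2$. Then $1-\theta_1w_i\ge(1-\theta w_i)/2$, so the value of $L$ at $\theta_1$ is at most $9L/2$. Lemmas 5 and 6, applied at $\theta_1$, give $\Lambda(y)<1$ for $0<y\le\theta_1$. By (5), $b<1/\theta_1$. Hence
$$1-\theta w\ge\frac1{3\theta\sigma}\qquad\text{for }w\in[0,b].$$
Lemma 3 now gives
$$|D'(z)|\le C\sigma\Lambda(z)\tag{11}$$
on the segment $[\theta/2,\theta]$ and on the ray $z=\theta+te^{i\pi/3}$, $t\ge0$. On $(0,\theta/2]$, Lemmas 3 and 6 give $|D'(y)|\le4y\theta^{-2}\Lambda(\theta)$. Integrating from $D(0)=0$, and using $\theta\sigma\le N\le m^2$,
$$|D(\theta)|\le\Lambda(\theta)+C\theta\sigma\int_0^1e^{-c(R+m\sqrt\eta)}d\eta\le Ce^{-cR}.\tag{12}$$

**Step 3: decay along rays.** For $z=\theta+te^{i\omega}$ with $\omega\in[\pi/3,\pi/2]$, let
$$\Psi_\mu(t)=-\operatorname{Re}\{K_\mu(z)-K_\mu(\theta)-(z-\theta)K_\mu'(\theta)\}.$$
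With $r=tw/(1-\theta w)$, differentiation gives
$$\Psi_\mu'(t)=\int\frac{t(r\cos\omega-\cos2\omega)}{1-2r\cos\omega+r^2}\,\frac{\mu(dw)}{(1-\theta w)^2}.$$
Compare this with the increasing function
$$W_\mu(t)=\int\frac t{1+r}\,\frac{\mu(dw)}{(1-\theta w)^2}.$$
Since $-\cos2\omega\ge\cos\omega\ge0$ and $1\le(1+r)^2/(1-r+r^2)\le4$,
$$\Psi_\mu'\ge W_\mu\cos\omega\quad\text{for all such }\omega,\qquad \tfrac12W_\mu\le\Psi_\mu'\le2W_\mu\quad\text{for }\omega=\pi/3.\tag{13}$$

Take $\omega=\pi/3$. From $W_\nu(t)=\sum tv_i^2/(1+tv_i)$ we obtain
$$\Psi_\nu(1/\sigma)\le1,\qquad\Psi_\nu'(t)\ge\sigma/4\quad(t\ge1/\sigma),$$
$$\Psi_\nu(t)\ge\tfrac12\sum_i\{tv_i-\log(1+tv_i)\}\ge S(t)/8 .$$
Define $t_*$ by $\Psi_\nu(t_*)=R/4096$. Then $1/\sigma\le t_*\le R/\sigma$.

We claim that $\Lambda(z)\le Ce^{-cR}$ for $t\le t_*$. If $t\le\theta$, this is Lemma 6. If $t\ge\theta$, then $\arg z\in[\pi/6,\pi/3]$ and $S(|z|)\le4S(t)\le m/128$, so Lemma 4 applies. By (11) and (12), after decreasing $c$,
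$$|D'(z)|\le C\sigma e^{-cR},\qquad|D(z)|\le Ce^{-cR}\qquad(0\le t\le t_*).\tag{14}$$
In particular $\Psi_\mu'(1/\sigma)\ge\sigma/5$, so $W_\mu(t)\ge\sigma/10$ for $t\ge1/\sigma$. Since $K_\mu'(\theta)-x=D'(\theta)$, (13) gives
$$\frac d{dt}\operatorname{Re}\{K_\mu(z)-zx\}\le-\frac\sigma{20}\cos\omega\qquad(t\ge1/\sigma,\ \pi/3\le\omega\le\pi/2).\tag{15}$$
The same bound holds for $\nu$.

**Step 4: inversion.** Since $0<\theta<1/b$,
$$P(Q_\mu>x)=\frac1{2\pi i}\int_{\theta-i\infty}^{\theta+i\infty}e^{\{K_\mu(z)-zx\}/2}\,\frac{dz}z,$$
and likewise for $\nu$. By (15) and Jordan's lemma, the contour can be moved to the rays $\theta+te^{\pm i\pi/3}$. These give conjugate contributions, and $|z|\ge\theta$ on them.

For $t\le t_*$, the two exponentials differ by at most $Ce^{-I-cR}$, by (14). For $t\ge t_*$, each has modulus at most $Ce^{-I-cR-\sigma(t-t_*)/80}$, by (14), (15) and the choice of $t_*$. Therefore
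$$|P(Q_\mu>x)-p|\le\frac{C(1+R)e^{-cR}e^{-I}}{\theta\sigma}.$$
Together with (10), this proves the theorem. ∎

### B.7 Proof of Theorem 7

Let $d$ be the least even integer with $d\ge\max(12,k+1)$. For $j=1,\ldots,d$, put
$$w_j^+=\cos^2\frac{\pi j}d,\qquad w_j^-=\cos^2\frac{\pi(j-1/2)}d,\qquad V_\pm=\frac12\sum_jw_j^\pm Z_j^2 .$$
With $T_d$ the Chebyshev polynomial, the functions $M_\pm(z)=Ee^{zV_\pm}$ satisfy
$$M_\pm(z)^{-2}=\prod_j(1-w_j^\pm z)=2(z/4)^d\{T_d(2/z-1)\mp1\}.\tag{16}$$
These polynomials differ only in the coefficient of $z^d$. So the power sums of $w^+$ and $w^-$ agree up to order $d-1\ge k$. Both variables have mean $d/4$ and variance $3d/16$, and one increasing affine map turns both into the form (1). Write $F_\pm(y)=P(V_\pm>y)$ and $\ell=\log(1/\alpha)$.

**Case $\ell\ge32d$.** Let $y_0=\ell/2$. The largest weight of $V_-$ is repeated and is at least $1/2$, so $F_-(y_0)\ge e^{-2y_0}=\alpha$. Let $1+\varepsilon$ be the maximum of $F_+/F_-$ on $[0,y_0]$, and note that $\varepsilon\ge0$. Put
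$$\beta=\max(32d/\ell,\,1/d)\le1,\qquad\theta=\operatorname{sech}^2\beta,\qquad\theta'=\operatorname{sech}^2(\beta/2).$$
Then $\theta'-\theta\ge\beta^2/4$, so $(\theta'-\theta)y_0\ge4d\beta$. From $M_\pm(\theta)=1+\theta\int_0^\infty e^{\theta y}F_\pm(y)\,dy$ we get
$$M_+(\theta)\le(1+\varepsilon)M_-(\theta)+E[e^{\theta V_+};V_+>y_0]\le(1+\varepsilon)M_-(\theta)+e^{-4d\beta}M_+(\theta').$$
By (16),
$$M_+(\theta)=\frac{(2\cosh\beta)^d}{2\sinh d\beta},\qquad M_-(\theta)=\frac{(2\cosh\beta)^d}{2\cosh d\beta}.$$
Since $d\beta\ge1$, it follows that
$$\varepsilon\ge\coth d\beta-1-\frac{e^{-4d\beta}\cosh d\beta}{\sinh(d\beta/2)}\ge2e^{-2d\beta}-2e^{-7d\beta/2}\ge e^{-2d\beta}.$$
Finally, $2d\beta\le C\max\{1,\Delta_k(\alpha)\}$.

**Case $\ell<32d$.** Here $d\le C\Delta_k(\alpha)$. Cantelli's inequality gives $F_\pm(d/8)\ge1/2\ge\alpha$. Let $\sinh\beta=1/8$, and evaluate (16) at $z=-64$:
$$64\int_0^\infty e^{-64y}\{F_-(y)-F_+(y)\}\,dy=M_+(-64)-M_-(-64)=\frac{4^{-d}e^{-d\beta}}{\sinh2d\beta}\ge2e^{-2d}.$$
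The range $y>d/8$ contributes at most $e^{-8d}$. So for some $y\le d/8$,
$$F_-(y)\ge F_+(y)+e^{-2d}\ge(1+e^{-2d})F_+(y).\qquad∎$$

### B.8 Proof of Corollary 8

For $p\ge\alpha$ we have $\Delta_k(p)\ge\Delta_k(\alpha)$. By Theorem 6, the condition $\Delta_k(\alpha)\ge C\log(1/\varepsilon)$ is therefore sufficient.

Conversely, an approximation must return the same value for the two laws of Theorem 7. This forces
$$\frac{1+\varepsilon}{1-\varepsilon}\ge1+e^{-C\max\{1,\Delta_k(\alpha)\}}.$$
For small $\varepsilon$, it follows that $\Delta_k(\alpha)\ge c\log(1/\varepsilon)$. Solving these two quadratic inequalities for $k$ gives (2). ∎
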